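# Learning a Size–Weight Frontier from the Tasks That Survived

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic data are calibrated on historical tasks with plenty of real data, but a task often acquires that data because its early responses were promising. Such survivors need not resemble a new task. We show how to learn the size–weight frontier of Huang and Wang from survivors alone, assuming that launched tasks are i.i.d., their number is known, and responses are i.i.d. within each task. The order in which responses arrive acts as a randomized experiment: the tasks with the luckiest orders form a random sample of the population.

Our procedure has a finite-sample coverage guarantee under every selection rule. It also recovers the frontier that complete data would give, provided the rule is monotone in a known ranking of arrival orders and each task survives under at least a fraction $\pi$ of its orders. The rule may otherwise be unknown, depend on the true parameter, and violate overlap. With a single review, $J$ launched tasks are worth $\pi J$ unselected ones, which is optimal up to logarithmic factors. When $N$ responses on an $L$-point scale are monitored continuously, they are worth at least $(\pi/\log N)^{O(d)}J$, where $d=\log N\cdot\min\{L,\log N\}$. The order of this exponent is optimal for large $N$ and $N^{-1/80}\le\pi\le1/8$.

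## 1 Introduction

A large language model can supply cheap responses to a survey question, and historical tasks can reveal how far those responses should be trusted. Huang and Wang (2026) summarize the answer by a *size–weight frontier*, which records how many synthetic observations of each weight can be used without losing coverage. They motivate it by cold-start problems, where established items guide inference for a new one. Their guarantee requires established and new tasks to come from one population, with sample sizes fixed in advance. They leave frontiers that withstand distribution shift as an open direction.

In a cold-start problem, distribution shift is built in. An item is shown widely if its first ratings are good, and a survey question is fielded at scale if its pilot looks interesting. The decision may also use private information about the task. This makes the usual remedies fail. Reweighting needs overlap, yet a task with a poor start may have no chance of being continued. Worst-case bounds count every dropped task as a failure, so they cannot certify 90% coverage unless 90% of tasks survive.

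In this paper, we assume only that every established task was once a new task, and ask:

> *Can the frontier for new tasks be learned from the survivors of an unknown selection rule, and how many tasks does it take?*

**Main contributions.** We assign each established task a permutation $p$-value that measures how favorable the arrival order of its responses was. Before selection, this value is independent of the task. We calibrate on the luckiest tasks, and any that are missing count as failures.

1. *Validity.* The learned frontier is valid under every selection rule, including an adversarial one (Theorem 1). The responses, the parameter and the confidence procedure are unrestricted.

2. *Recovery.* If the rule is monotone in a known ranking of arrival orders, a computable fraction $v$ of the orders guarantees survival. The procedure then learns the complete-data frontier at the rate of $vJ$ unselected tasks, up to a logarithmic factor and without knowing $v$ (Theorem 2).

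3. *The cost of monitoring.* Suppose each task survives under a fraction $\pi$ of its orders. Then $v\ge\pi$ for one review and $v\ge(\pi/D)^D$ for $D$ reviews. For rules that react monotonically to every response, $v\ge(\pi/\log N)^{Cd}$, where the elementary bound is only $1/N!$ (Theorem 3).

4. *Optimality.* For one review and a fixed coverage level, the error bound is optimal up to a logarithmic factor for every distribution of survival probabilities. Under continuous monitoring, $\pi^{-\Omega(d)}$ tasks can be necessary for large $N$ and $N^{-1/80}\le\pi\le1/8$. These bounds hold even if the early responses of dropped tasks are kept (Theorem 4).

**Related work.** Huang, Wu and Wang (2025), Huang and Wang (2026) and Tan and Zrnic (2026) calibrate synthetic data on i.i.d. or exchangeable tasks. We take the frontier and its coverage proxy from the second paper. The third also bounds the coverage lost when exchangeability fails, but does not remove that loss. General tools for selection include worst-case bounds (Manski, 1989), weighted conformal prediction (Tibshirani et al., 2019) and its extension to bounded confounding (Jin, Ren and Candès, 2023). The last two need overlap.

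The closest idea is due to Andrews and Kasy (2019), who identify publication bias from the asymmetry between original studies and their replications. In a Gaussian model they let selection depend on the true effect, and obtain identification up to a normalization. Eckles et al. (2020) treat measurement noise of known distribution as randomization in regression discontinuity designs. Restricting attention to units that are certain to be selected is known as identification at infinity (Chamberlain, 1986; Heckman, 1990). Our construction needs no noise model and no external instrument, and its finite-sample validity does not rest on a normalization.

Theorem 3 uses the correlation inequality of Johnson, Leader and Long (2020). The exponent $\log^2N$ also governs the probability that two random permutations are comparable in the Bruhat order (Christo and Michelen, 2026). We need a different quantity: the probability that one order dominates all but a fraction $\pi$ of the others, with its dependence on $\pi$ and $L$.

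**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The permutations of $[N]$ form $\mathfrak S_N$, with uniform distribution $\mu$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive universal constants.

## 2 Problem Setup

### 2.1 A Motivating Example

Each task is a Yes/No question, and $\theta$ is the proportion answering Yes. The simulator reports $0.9$ for every question, and we wish to certify the interval $[0.8,1]$. A question is fielded at scale only if its first ten responses look good. Consider two platforms.

- On platform A, half the questions have $\theta=0.9$ and half have $\theta=0.5$. At least nine Yes answers are required. About 37% of questions survive, and 98.6% of the survivors have $\theta=0.9$. The true coverage is $1/2$.
- On platform B, every question has $\theta=0.9$. Ten Yes answers are required, and about 35% survive. The true coverage is $1$.

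Calibrating on survivors certifies the interval on both platforms. Counting dropped questions as failures certifies it on neither.

However, a question that opens with ten Yes answers survives either rule. Take the fraction of launched questions that have such a start and have $\theta=0.9$, and divide it by $0.9^{10}$. The result is $1/2$ on A and $1$ on B. We will carry out this calculation without a model for the responses, and without knowing how good a start is good enough.

### 2.2 The Size–Weight Frontier

We recall the framework of Huang and Wang (2026). A task $q\sim\Pi$ has a real distribution $P_q$, a synthetic distribution $Q_q$ and a parameter $\theta_q=\theta(P_q)$. A given procedure $\mathcal C$ turns $n$ real observations and $k\le K$ synthetic observations of weight $\lambda$ into a confidence set. Its coverage probability, averaged over tasks and data, is $p_n(\lambda,k)$. Weights lie in a grid $\Lambda=\{0=\lambda_0<\dots<\lambda_M\}$.

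**Assumption 1 (Real-only coverage).** $p_n(\lambda,k)\ge1-\alpha$ whenever $\lambda k=0$.

The *frontier of a function $f$ at level $t$* maps $\lambda_m$ to the largest $k\in\{0,\dots,K\}$ such that
$$f(\lambda_l,i)\ge t\qquad\text{for all }l\in[m],\ i\in[k].$$
The oracle frontier $k^*$ is the frontier of $p_n$ at level $1-\alpha$. Every configuration on or below it has coverage at least $1-\alpha$.

A *record* $W$ consists of a task, $N\ge n$ real responses, $K$ synthetic responses and any random seed used by $\mathcal C$. From a record we form a reference set $\mathcal C^{\rm ref}$ with $\mathbb P(\theta_q\in\mathcal C^{\rm ref})\ge1-\gamma\alpha$, where $\gamma\in[0,1)$. Let $H_W(\lambda,k)$ be the indicator that $\mathcal C^{\rm ref}$ is contained in the set built from the record's first $n$ real and first $k$ synthetic responses. For an unselected record, put
$$\bar p(\lambda,k)=\mathbb E H_W(\lambda,k),\qquad \tau=1-(1-\gamma)\alpha .$$

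**Definition 1 (Complete-data frontier).** For $\varepsilon\ge0$, let $\bar k_\varepsilon$ be the frontier of $\bar p$ at level $\tau+\varepsilon$.

A union bound gives $p_n\ge\bar p-\gamma\alpha$, so $\bar k_0\le k^*$. The frontier $\bar k_0$ is what Huang and Wang's full-sample method estimates when no task is dropped. With exact references, meaning $\mathcal C^{\rm ref}=\{\theta_q\}$ and $\gamma=0$, it equals $k^*$.

### 2.3 Launched and Established Tasks

**Assumption 2 (Launched tasks).** The tasks $q_1,\dots,q_J$ are i.i.d. from $\Pi$. Given the tasks, all responses are independent. Task $j$ has potential real responses $Y_{j,1},\dots,Y_{j,N}\sim P_{q_j}$, listed in order of arrival, and $K$ synthetic responses from $Q_{q_j}$.

A *selection rule* is any measurable function of the tasks, all their responses and an independent seed. It returns the set $\mathcal S\subseteq[J]$ of *established* tasks. We observe $J$ and the responses of the established tasks, in order of arrival.

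To separate the responses from their order, draw independent $\sigma_j\sim\mu$ and define a shuffled copy $y_j$ by
$$Y_{j,i}=y_{j,\sigma_j(i)},\qquad i\in[N].$$
Let $W_j$ be the record whose real responses are $y_{j,1},\dots,y_{j,N}$. All confidence sets are computed from this shuffled record, and $\sigma_j$ encodes the arrival order.

**Definition 2 (Survival probability).** Let $A_j$ be the set of $\sigma\in\mathfrak S_N$ for which task $j$ would be established if $\sigma_j$ were replaced by $\sigma$, with everything else fixed. Its survival probability is $\pi_j=\mu(A_j)$.

**Remark 1.** Suppose the decision on task $j$ uses only the first $r$ of its real responses. Let $s_j$ be its chance of survival given everything except its own real responses. Then $\pi_j$ is conditionally a $U$-statistic of order $r$ with mean $s_j$. Hoeffding (1963, Section 5) and the Chernoff bound give
$$\mathbb P(\pi_j\le s_j/2\mid s_j)\le\exp(-\lfloor N/r\rfloor s_j/8).\tag{1}$$

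The analyst specifies which orders are favorable through a preorder $\preceq_W$ on $\mathfrak S_N$, which may depend on the observed record. The rule is *monotone* if every $A_j$ is closed upward: $\sigma'\in A_j$ and $\sigma'\preceq_{W_j}\sigma$ imply $\sigma\in A_j$. Monotonicity will be needed for recovery, but not for validity.

**Example 1 (One review).** Compare orders by a single statistic, such as the mean of the first $r$ responses or its distance from the synthetic mean. A rule is monotone if it continues a task when the statistic exceeds a cutoff. The cutoff may be unknown and may depend on the true parameter and on the other tasks. Keeping the top tenth of the tasks is one such rule.

**Example 2 (Continuous monitoring).** Give each response a real score taking at most $L$ values, where $2\le L\le\infty$. Say that $\sigma$ *dominates* $\sigma'$ if, for every $t$ and $x$, the first $t$ arrivals contain at least as many scores $\ge x$ under $\sigma$ as under $\sigma'$. A rule is monotone if receiving better responses earlier never hurts. For instance, it may drop a task as soon as its running mean, or any running quantile, falls below an unknown boundary that varies with the task and with time.

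**Example 3 ($D$ reviews).** Let $T_1,\dots,T_D$ be statistics that are nondecreasing under dominance, such as running mean scores at $D$ dates. Put $\sigma'\preceq\sigma$ if $T_i(\sigma')\le T_i(\sigma)$ for every $i$. Group-sequential futility rules and successive halving based on these statistics are monotone.

## 3 Learning the Frontier from Survivors

For a record $W$, define
$$\ell_W(\sigma)=\mu\{\sigma':\sigma'\not\preceq_W\sigma\},\qquad v_W(\pi)=\mu\{\sigma:\ell_W(\sigma)<\pi\}.$$
An order with small $\ell_W$ is at least as favorable as most others. We call $v_W(\pi)$ the *lucky fraction*, and write $v_j=v_{W_j}(\pi_j)$.

With independent $\zeta_j$ uniform on $(0,1)$, define the permutation $p$-value
$$U_j=\mu\{\ell_{W_j}<\ell_{W_j}(\sigma_j)\}+\zeta_j\,\mu\{\ell_{W_j}=\ell_{W_j}(\sigma_j)\}.\tag{2}$$
In Example 1, this is the usual one-sided permutation $p$-value of the review statistic. It is defined for all launched tasks and can be computed for the established ones.

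**Lemma 1 (Lucky tasks are a random sample).** Let Assumption 2 hold.

1. The pairs $(W_j,U_j)$, $j\in[J]$, are i.i.d. Each $W_j$ has the law of an unselected record, and $U_j$ is uniform on $(0,1)$ and independent of $(W_j,v_j)$.
2. If the rule is monotone, then $U_j\le v_j$ implies $j\in\mathcal S$.

*Proof.* See Appendix A.1.

Thus about $Ju$ launched tasks have $U_j\le u$, and they represent the population. We count those that are established and pass the containment check,
$$X_u(\lambda,k)=\sum_{j\in\mathcal S}\mathbf 1\{U_j\le u\}\,H_{W_j}(\lambda,k),$$
and divide by $Ju$. Since the denominator does not depend on $\mathcal S$, selection can only lower the estimate.

Fix $\delta\in(0,1)$ and let
$$\Gamma=\log\frac{3KM\log_2(2J)}{\delta},\qquad \mathcal U=\{u\in\{1,\tfrac12,\tfrac14,\dots\}:Ju\ge\Gamma\}.$$
Our lower bound on $\bar p$ is
$$\underline p(\lambda,k)=\max_{u\in\mathcal U}\left(\frac{X_u(\lambda,k)}{Ju}-2\sqrt{\frac{\Gamma}{Ju}}\right)_+,\tag{3}$$
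taken to be zero if $\mathcal U$ is empty.

> **Algorithm 1. Learning the frontier from survivors**
>
> 1. For each $j\in\mathcal S$, shuffle the real responses to obtain $(W_j,\sigma_j)$.
> 2. Compute $U_j$ from (2), and the indicators $H_{W_j}(\lambda,k)$.
> 3. Compute $\underline p$ from (3).
> 4. Return $\widehat k$, the frontier of $\underline p$ at level $\tau$.

**Theorem 1 (Coverage under arbitrary selection).** Let Assumptions 1 and 2 hold. For every selection rule and every choice of preorder, with probability at least $1-\delta$ we have $\widehat k\le\bar k_0\le k^*$. In particular, on that event,
$$p_n(\lambda,k)\ge1-\alpha\qquad\text{for all }\lambda\in\Lambda,\ 0\le k\le\widehat k(\lambda).$$

*Proof.* See Appendix A.2.

The guarantee is simultaneous, so a final configuration may be chosen using the same data. We next bound what is lost. Let
$$\Delta=\max_{m\in[M],\,k\in[K]}\big(\bar p(\lambda_m,k)-\underline p(\lambda_m,k)\big)_+ .$$
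By construction, $\widehat k\ge\bar k_\Delta$.

**Theorem 2 (Recovery under monotone selection).** Let Assumption 2 hold and let the rule be monotone. Then
$$\mathbb E\Delta\le\inf_{0<u\le1}\left\{b(u)+5\sqrt{\frac{\Gamma}{Ju}}\right\},\qquad b(u)=\frac1J\sum_{j=1}^J\mathbb E\Big(1-\frac{v_j}u\Big)_+ .\tag{4}$$
If $v_j\ge v>0$ almost surely for every $j$, then $\Delta\le5\sqrt{\Gamma/(vJ)}$ with probability at least $1-\delta$.

*Proof.* See Appendix A.3.

It remains to find how large the lucky fraction is. Under continuous monitoring, a lucky order must satisfy every monotone rule with survival probability at least $\pi$, whatever times and score levels that rule examines.

**Theorem 3 (Size of the lucky fraction).** For every record $W$ and every $\pi\in(0,1]$, the following hold.

1. For one review, $v_W(\pi)\ge\pi$. Under a monotone rule, $v_j=\pi_j$.
2. For $D$ reviews, $v_W(\pi)\ge(\pi/D)^D$.
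3. For continuous monitoring and $N\ge3$,
$$v_W(\pi)\ge\Big(\frac{\pi}{\log N}\Big)^{Cd},\qquad d=\log N\cdot\min\{L,\log N\}.$$

*Proof.* See Appendix A.4.

**Corollary 1 (Number of launched tasks).** Let Assumption 2 hold, let the rule be monotone in one of Examples 1–3, and let $v$ be the corresponding bound in Theorem 3. Suppose $\mathbb P(\pi_j<\pi)\le\varepsilon/4$ for every $j$, and
$$J\ge\frac{400\,\Gamma}{v\varepsilon^2}.$$
Then $\widehat k\ge\bar k_\varepsilon$ with probability at least $1/2$. If every $\pi_j\ge\pi$ almost surely, the probability is at least $1-\delta$.

*Proof.* Since $v_W$ is nondecreasing, $b(v)\le\varepsilon/4$. Taking $u=v$ in (4) gives $\mathbb E\Delta\le\varepsilon/2$, and Markov's inequality applies. The last claim is the second part of Theorem 2. ∎

For one review, $J$ launched tasks are therefore as useful as a random sample of $\pi J$ tasks, up to the logarithmic factor. No uniform bound on $\pi_j$ is needed: if $\mathbb P(\pi_j\le u)=O(u^a)$ uniformly in $j$, then (4) gives the rate $(\Gamma/J)^{a/(2a+1)}$ without knowledge of $a$. In all three examples, for fixed $N$, we have $\mathbb E\Delta\to0$ as $J\to\infty$ whenever the rule is monotone and every task would survive under its best order.

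## 4 Lower Bounds

We now give the learner more information than Algorithm 1 uses. It is told the parameter of every established task, so references are exact and $\bar p=p_n$. It also sees the synthetic data and the first $r$ real responses of every dropped task.

The lower bounds hold in a mean estimation problem. A response is a pair consisting of a score, to which the rule reacts, and an answer in $[0,1]$, whose mean is the target. Tasks have no other observable features. Let $\Lambda=\{0,1\}$ and $K=\lfloor(r+1)^8/\alpha^2\rfloor+1$. The procedure $\mathcal C$ returns $[0,1]$ if $\lambda k=0$, and otherwise the mean synthetic answer $\pm k^{-1/2}$.

Fix the preorder. A learner is *valid* if $\mathbb P(\widehat k\le k^*)\ge3/4$ for every task population and every monotone rule. It *resolves margin $\varepsilon$* on an instance if $\mathbb P(\widehat k\ge\bar k_\varepsilon)\ge1/2$ there.

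**Theorem 4 (Limits of learning from survivors).** Let $0<\alpha\le1/4$ and $0<\varepsilon\le\alpha/4$. In each case below, there are a task population and a monotone rule with the stated properties on which a valid learner can resolve margin $\varepsilon$ only if the displayed inequality holds.

1. *One review.* Let the review statistic be the mean of the first $r$ scores, with $1\le r<N$. Let $\nu$ be any distribution on the multiples of $1/\binom Nr$ in $[0,1]$. The rule has $\pi_j\sim\nu$, and
$$\varepsilon\ge\frac{\sqrt\alpha}{13}\inf_{0<u\le1}\Big\{b(u)+\frac1{\sqrt{Ju}}\Big\}.$$

2. *Any preorder on ranks.* Let the scores be continuous, and let the preorder depend only on their ranks, with lucky fraction $v(\cdot)$. Let $\pi\in(0,1]$, and let $\varepsilon$ be small enough depending on the preorder. The rule has $\pi_j\ge\pi$, and
$$v(\pi)J\ge\frac{\alpha}{128\,\varepsilon^2}.$$

3. *Continuous monitoring.* Let $N\ge C$, $\varepsilon\le c$, $N^{-1/80}\le\pi\le1/8$ and $r=\lfloor N^{1/9}\rfloor$. The rule uses only the first $r$ scores and has $\mathbb P(\pi_j<\pi)\le e^{-\sqrt N}$, and
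$$J\ge\alpha\,\pi^{-cd}.$$

*Proof.* See Appendix A.5.

For fixed $\alpha$, parts 1 and 2 match Theorem 2 up to the factor $\sqrt\Gamma$. Their rules use ranks among all $N$ potential responses, as the model permits. The rule in part 3 does not look ahead.

Part 3 and Corollary 1 determine the cost of continuous monitoring. At fixed $\alpha$ and small fixed margin, and apart from the factor $\Gamma$, the number of tasks required is $\pi^{-\Theta(d)}$ for $N^{-1/80}\le\pi\le1/\log N$. For constant $\pi\le1/8$, the two exponents differ by a factor of order $\log\log N$. The cost is then nearly polynomial in $N$ for a fixed rating scale, and superpolynomial for continuous scores.

**Remark 2 (Both recovery conditions are needed).** Suppose a hidden fair coin decides which tasks survive. Lemma 2 in the appendix, with $\varphi\equiv1/2$ and $\kappa=1/2$, gives a population on which no valid learner resolves margin $\varepsilon$, for any $J$. This rule is monotone, but half the tasks have $\pi_j=0$. The same data arise if each task must fall in its own hidden, uniformly chosen half of the rank patterns. That rule has $\pi_j=1/2$ but is not monotone.

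## 5 Discussion

Established tasks can calibrate synthetic data for new ones even when they were selected on their outcomes and on information the analyst never sees. The results also bear on design. A platform should record the order of arrivals and the number of tasks launched, and it can make later calibration much cheaper by concentrating its decisions in a few reviews.

The method has limits. Drift in responses within a task would invalidate the permutation $p$-value. The frontier is conservative when many tasks had almost no chance of surviving. Theorems 3(3) and 4(3) describe growth rates, and their constants are too poor for numerical planning. We have analyzed the exact values $U_j$, without addressing their computation, and we report no experiments. Extending the method to responses that drift over time is a natural next step.

## A Proofs

### A.1 Proof of Lemma 1

Given the tasks and any fixed values of $\sigma_1,\dots,\sigma_J$, each shuffled copy $y_j$ is an i.i.d. sample from $P_{q_j}$. Hence the $W_j$ are i.i.d. unselected records, independent of the $\sigma_j$.

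Condition on all the records, the rule's seed and $(\sigma_i)_{i\ne j}$. These determine $A_j$, $\pi_j$ and $v_j$, while $\sigma_j$ remains uniform. Formula (2) is the randomized probability integral transform of $\ell_{W_j}(\sigma_j)$, so $U_j$ is conditionally uniform. Also, $U_j$ is a function of $(W_j,\sigma_j,\zeta_j)$, and these triples are i.i.d. This proves part 1.

Suppose the rule is monotone and $j\notin\mathcal S$, that is, $\sigma_j\notin A_j$. Then no element of $A_j$ is $\preceq\sigma_j$, so $\ell_{W_j}(\sigma_j)\ge\pi_j$. Since $\zeta_j>0$,
$$U_j>\mu\{\ell_{W_j}<\ell_{W_j}(\sigma_j)\}\ge\mu\{\ell_{W_j}<\pi_j\}=v_j .$$
This proves part 2. ∎

### A.2 Proof of Theorem 1

Let $X_u^*$ be the sum defining $X_u$, taken over all $j\in[J]$. Then $X_u\le X_u^*$ whatever $\mathcal S$ is. By Lemma 1, $X_u^*(\lambda,k)$ is binomial with parameters $J$ and $u\bar p(\lambda,k)$.

For $u\in\mathcal U$, put $x=2\sqrt{Ju\Gamma}\le2Ju$. Bernstein's inequality gives
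$$\mathbb P(X_u^*\ge Ju\bar p+x)\le\exp\Big(-\frac{x^2}{2(Ju+x/3)}\Big)\le e^{-\Gamma}.$$
Since $\Gamma\ge1$, we have $|\mathcal U|\le\log_2(2J)$. By a union bound, with probability at least $1-\delta$, we have $\underline p\le\bar p$ at all $KM$ configurations with $\lambda k>0$. On this event $\widehat k\le\bar k_0\le k^*$. Assumption 1 covers the configurations with $\lambda k=0$. ∎

### A.3 Proof of Theorem 2

Fix $u\in\mathcal U$, and let $Z_u$ be the number of $j\notin\mathcal S$ with $U_j\le u$. Since $X_u\ge X_u^*-Z_u$,
$$\Delta\le\max_{\lambda,k}\Big(\bar p-\frac{X_u^*}{Ju}\Big)_++\frac{Z_u}{Ju}+2\sqrt{\frac\Gamma{Ju}}.\tag{5}$$
By Lemma 1,
$$\mathbb EZ_u\le\sum_j\mathbb P(v_j<U_j\le u)=\sum_j\mathbb E(u-v_j)_+=Ju\,b(u).$$

For $s\ge0$, the inequality $e^{-s}\le1-s+s^2/2$ gives
$$\mathbb E\exp\{s(\mathbb EX_u^*-X_u^*)\}\le\exp(s^2Ju/2).$$
The first term of (5) therefore has expectation at most $\sqrt{2\log(KM+1)/(Ju)}\le\sqrt{2\Gamma/(Ju)}$. It exceeds $\sqrt{2\Gamma/(Ju)}$ with probability at most $KMe^{-\Gamma}\le\delta$. This proves (4) for $u\in\mathcal U$, with constant $2+\sqrt2$. If every $v_j\ge u$, then $Z_u=0$ and the high-probability bound follows with the same constant.

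For general $u\in(0,1]$, take the power of two $u'\in(u/2,u]$. If $u'\in\mathcal U$, use $b(u')\le b(u)$ and $\sqrt2(2+\sqrt2)<5$. Otherwise $Ju<2\Gamma$, and both bounds exceed $1\ge\Delta$. The second assertion is the case $u=v$. ∎

### A.4 Proof of Theorem 3

Fix $W$. For parts 2 and 3, relabel the responses in nonincreasing order of score, and define
$$C_\sigma(t,s)=\#\{i\le t:\sigma(i)\le s\}.$$
Let $\mathcal R$ be the set of $s\in[N-1]$ such that response $s$ has a strictly larger score than response $s+1$. Then $|\mathcal R|\le L-1$, and $\sigma$ dominates $\sigma'$ exactly when $C_\sigma\ge C_{\sigma'}$ on $[N-1]\times\mathcal R$.

Call a subset of $\mathfrak S_N$ *increasing* if it is closed under exchanging $\sigma(i)$ and $\sigma(i')$ whenever $i<i'$ and $\sigma(i)>\sigma(i')$. Such an exchange lowers none of the counts $C_\sigma(t,s)$. Johnson, Leader and Long (2020, Theorem 1) prove that increasing sets $E,E'$ satisfy $\mu(E\cap E')\ge\mu(E)\mu(E')$. Intersections of increasing sets are increasing, so
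$$\mu\Big(\bigcap_iE_i\Big)\ge\prod_i\mu(E_i)\qquad\text{for increasing sets }E_i.\tag{6}$$

**Parts 1 and 2.** Let $t_i$ be the largest value of $T_i$ with $\mu\{T_i\ge t_i\}\ge\pi/D$. Then $\mu\{T_i>t_i\}<\pi/D$. If $T_i(\sigma)\ge t_i$ for every $i$, a union bound gives $\ell_W(\sigma)<\pi$. By (6), the set of such $\sigma$ has measure at least $(\pi/D)^D$.

For $D=1$ we do not need (6), so the statistic can be arbitrary. Under a monotone rule, Appendix A.1 shows that $\{\ell_{W_j}<\pi_j\}\subseteq A_j$. Hence $v_j\le\pi_j$, and equality follows.

**Part 3.** We cover the pairs $(t,s)$ by $O(d)$ blocks. On each block we find an increasing set whose elements beat almost every order, and then apply (6). We first record three facts about one rectangle.

**Claim 1.** Let $1\le T,S\le N/2$ be integers, $m=TS/N$ and $\beta\ge1$. Let $\sigma\sim\mu$ and $Z=C_\sigma(T,S)$.

(a) $\mathbb P(Z=0)\ge e^{-16m}$.

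(b) For a universal constant $C_1$, the event
$$F=\Big\{\max_{t\le T,\,s\le S}\Big|C_\sigma(t,s)-\frac{ts}{TS}Z\Big|\le C_1\sqrt{Z\beta}\Big\}$$
satisfies $\mathbb P(F\mid Z)\ge1-e^{-\beta}/2$.

(c) If $h\ge1$ is an integer with $h+2\sqrt m+1\le m/2$, then for either sign,
$$\mathbb P\big(|Z-m\mp h|\le2\sqrt m\big)\ge\tfrac34\exp\big\{-8h(h+2\sqrt m+1)/m\big\}.$$

*Proof.* The variable $Z$ is hypergeometric, with mean $m$ and variance at most $m$.

(a) By symmetry assume $S\le T$. If $S\le N/4$, then
$$\mathbb P(Z=0)=\prod_{i=0}^{T-1}\Big(1-\frac S{N-i}\Big)\ge(1-2S/N)^T\ge e^{-4m}.$$
Otherwise $m>N/16$, and $\mathbb P(Z=0)\ge1/\binom NT\ge2^{-N}\ge e^{-16m}$.

(b) The case $Z=0$ is trivial, so condition on $Z=z\ge1$. The points $(i,\sigma(i))$ in $[T]\times[S]$ occupy a uniform set of $z$ rows and a uniform set of $z$ columns, matched by a uniform $\rho\in\mathfrak S_z$. Let $R(t)$ and $R'(s)$ count the occupied rows up to $t$ and the occupied columns up to $s$. Since $C_\sigma(t,s)=C_\rho(R(t),R'(s))$, the maximum in $F$ is at most
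$$\max_{a,b\le z}\Big|C_\rho(a,b)-\frac{ab}z\Big|+\max_t\Big|R(t)-\frac{zt}T\Big|+\max_s\Big|R'(s)-\frac{zs}S\Big|.\tag{7}$$

Realize $\rho$ as the rank pattern of $z$ independent uniform points in the unit square. Let $\omega$ be the uniform distance between their empirical distribution function and $(x,y)\mapsto xy$. The $a$-th order statistic of either coordinate is within $\omega$ of $a/z$, so the first term of (7) is at most $3z\omega$. Kiefer (1961) gives $\mathbb P(\sqrt z\,\omega>x)\le Ce^{-x^2}$.

For the second term, draw $z$ independent uniform elements of $[T]$, and complete their distinct values at random to a set of size $z$. This set is uniform, so it can serve as the set of occupied rows. Given the set, each draw is uniform on it. Thus $R/z$ is the conditional expectation of the empirical distribution function of the draws. The uniform error $\omega'$ of that function satisfies $\mathbb P(\sqrt z\,\omega'>x)\le2e^{-2x^2}$ (Massart, 1990). By Jensen's inequality,
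$$\mathbb E\exp\Big(z^{-1}\max_t|R(t)-zt/T|^2\Big)\le\mathbb Ee^{z\omega'^2}\le3 .$$
The third term is treated in the same way. Each term of (7) therefore exceeds $x\sqrt z$ with probability at most $Ce^{-x^2/9}$, which proves (b).

(c) Put $m'=(N-T)(N-S)/N$. The numbers $T-m$, $S-m$ and $m'$ are all at least $m$, and $(T-m)(S-m)=mm'$. For an integer $z=m+x$ with $|x|+1\le m/2$,
$$\frac{\mathbb P(Z=z+1)}{\mathbb P(Z=z)}=\frac{(T-z)(S-z)}{(z+1)(N-T-S+z+1)}=\frac{\big(1-\frac x{T-m}\big)\big(1-\frac x{S-m}\big)}{\big(1+\frac{x+1}m\big)\big(1+\frac{x+1}{m'}\big)}.$$
The logarithm of this ratio is at most $8(|x|+1)/m$ in absolute value. By Chebyshev's inequality, $\mathbb P(|Z-m|\le2\sqrt m)\ge3/4$. Moving each integer in this window by $h$ steps proves (c). ∎

We also use that the moment generating function of $Z$ is at most that of a binomial with parameters $T$ and $S/N$ (Hoeffding, 1963, Theorem 4). The Chernoff and Bernstein bounds thus apply to $Z$.

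*Blocks.* Call $t\in[N-1]$ *left* if $t\le N/2$ and *right* otherwise, and put $t^\circ=\min\{t,N-t\}$. Group the values of $t$ into cells according to their side and to $\lfloor\log_2t^\circ\rfloor$. There are at most $2\log_2N$ cells. A *block* is a product of two cells, the second of which meets $\mathcal R$. The blocks cover $[N-1]\times\mathcal R$, and there are at most $9d$ of them.

For a given block, let $\sigma^\circ$ be $\sigma$ with the positions reversed if the first cell is right, and the labels reversed if the second cell is right. Then $\sigma^\circ$ is uniform when $\sigma$ is. On the block,
$$C_\sigma(t,s)-\frac{ts}N=\pm\Big(C_{\sigma^\circ}(t^\circ,s^\circ)-\frac{t^\circ s^\circ}N\Big),\tag{8}$$
with the plus sign when the two cells are on the same side. Let $T$ and $S$ be the largest values of $t^\circ$ and $s^\circ$ on the block, so that $t^\circ s^\circ/(TS)\in[1/4,1]$. Define $m$, $Z$ and $F$ as in Claim 1, for $\sigma^\circ$.

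Set
$$\beta=1+\log(9d/\pi),\quad C_2=3+2C_1,\quad C_3=4(8C_2+6)^2,\quad g=\lceil(2C_3+1)\beta\rceil .$$
Let $E_0$ be the set of $\sigma$ that fix every $i\in[N]$ with $i\le g$ or $i>N-g$. Then $\mu(E_0)\ge N^{-2g}$. This set is increasing, because it is defined by the conditions $C_\sigma(t,t)\ge t$ for those $t\in[N]$ with $t\le g$ or $t\ge N-g$.

**Claim 2.** For each block $B$ there are a set $\mathcal T_B$ with $\mu(\mathcal T_B)\ge1-e^{-\beta}$ and an increasing set $E_B$ with $\mu(E_B)\ge e^{-16C_3\beta}$, such that
$$C_\sigma\ge C_{\sigma'}\text{ on }B\qquad\text{for all }\sigma\in E_0\cap E_B,\ \sigma'\in\mathcal T_B .$$

*Proof.* We distinguish three cases.

*Case 1: $m\le C_3\beta$, and the sign in (8) is minus.* Take $\mathcal T_B=\mathfrak S_N$ and $E_B=\{Z=0\}$. By (8), $E_B$ is the set on which $C_\sigma$ takes its largest possible value throughout $B$. It is therefore increasing, and Claim 1(a) bounds its measure.

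*Case 2: $m\le C_3\beta$, and the sign is plus.* Take $E_B=\mathfrak S_N$ and $\mathcal T_B=\{Z\le g\}$. The Chernoff bound gives $\mathbb P(Z>g)\le e^{2m-g}\le e^{-\beta}$. For $\sigma\in E_0$ and $\sigma'\in\mathcal T_B$,
$$C_{\sigma^\circ}(t^\circ,s^\circ)\ge\min\{t^\circ,s^\circ,g\}\ge C_{\sigma'^\circ}(t^\circ,s^\circ).$$

*Case 3: $m>C_3\beta$.* Take $\mathcal T_B=F\cap\{|Z-m|\le3\sqrt{m\beta}\}$. By Bernstein's inequality, the second event fails with probability at most $2e^{-27\beta/8}\le e^{-\beta}/2$. With Claim 1(b), this gives $\mu(\mathcal T_B)\ge1-e^{-\beta}$. On $\mathcal T_B$ we have $Z\le2m$, so (8) gives $C_{\sigma'}(t,s)-ts/N\le C_2\sqrt{m\beta}$ throughout $B$. We may therefore take the increasing set
$$E_B=\big\{\sigma:C_\sigma(t,s)-ts/N\ge C_2\sqrt{m\beta}\text{ on }B\big\}.$$

To bound its measure, let $h=\lceil(8C_2+2)\sqrt{m\beta}\rceil$. Then
$$h+2\sqrt m+1\le(8C_2+6)\sqrt{m\beta}\le m/2 .$$
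Consider the event in Claim 1(c), with the sign of (8). On it, $\pm(Z-m)\ge8C_2\sqrt{m\beta}$ and $Z\le2m$. If $F$ also holds, then throughout $B$,
$$C_\sigma(t,s)-ts/N\ge(2C_2-2C_1)\sqrt{m\beta}\ge C_2\sqrt{m\beta}.$$
Since $\mathbb P(F\mid Z)\ge1/2$, we get $\mu(E_B)\ge\frac38e^{-2C_3\beta}\ge e^{-16C_3\beta}$. ∎

The set $\bigcap_B\mathcal T_B$ has measure at least $1-9de^{-\beta}>1-\pi$. Every $\sigma\in E_0\cap\bigcap_BE_B$ dominates all of its elements, so $\ell_W(\sigma)<\pi$. By (6),
$$v_W(\pi)\ge N^{-2g}\exp(-144\,C_3\,d\beta).$$
For $N\ge3$ we have $\log N\le d\le\log^2N$, and hence $\beta\le C\log(\log N/\pi)$. This proves part 3. ∎

### A.5 Proof of Theorem 4

All three parts follow from one two-point argument. Let the scores be i.i.d. from a fixed distribution, independently of the task and the answers. Let $\varphi\in[0,1]$ be a function of a task's $N$ ordered scores that is nondecreasing along the preorder. A rule *has profile $\varphi$* if it treats tasks independently, ignores everything but their scores, and keeps each with conditional probability $\varphi$.

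**Lemma 2.** Let $\alpha\le1/4$, $0<\varepsilon\le\alpha/4$ and $2\varepsilon\le\kappa<1$. There is a task population such that, under any rule with profile $\varphi$, a valid learner can resolve margin $\varepsilon$ only if
$$J\kappa^2\,\mathbb P(\varphi>1-\kappa)\ge\alpha/32 .$$

*Proof.* Real answers are Bernoulli with mean $\theta$, and synthetic answers equal $1/2$. Configuration $(1,K)$ then returns $I=[\frac12-K^{-1/2},\frac12+K^{-1/2}]$. Put $h=\alpha/(r+1)^4$, so that $\frac12+h\notin I$.

*Two types of task.* Let $\psi_i$ be the orthonormal Legendre polynomials on $[0,1]$. They satisfy $|\psi_i|\le\sqrt{2i+1}$ and $|\psi_i'|\le i(i+1)\sqrt{2i+1}$. Define
$$f=\sum_{i=1}^r\big[\psi_i(\tfrac12)-\psi_i(\tfrac12+h)\big]\psi_i .$$
Then $\int f=0$ and $|f|\le h(r+1)^4/2=\alpha/2$. With $\eta=\alpha/2$, the measures
$$G_+=(1-\eta)\delta_{1/2}+\eta\,dx,\qquad G_-=(1-\eta)\delta_{1/2+h}+\big(\eta+(1-\eta)f\big)\,dx$$
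are probability distributions on $[0,1]$ with the same first $r$ moments. A task of type $\pm$ has $\theta\sim G_\pm$. The first $r$ answers thus have the same law under both types, while $G_+(I)\ge1-\alpha/2$ and $G_-(I)\le\alpha/2$.

*The first instance.* A task has type $+$ with probability $a_0$, chosen so that $p_n(1,K)=1-\alpha+\varepsilon$. Then
$$1-a_0\ge\alpha/4,\qquad a_0\big(G_+(I)-G_-(I)\big)\ge1-\tfrac32\alpha\ge\tfrac58 .$$
Selection has profile $\varphi$. The intervals shrink as $k$ grows, so $\bar k_\varepsilon(1)=K$.

*The second instance.* A task has type $+$ with probability $a_1=(1-\kappa)a_0$. Coverage falls by at least $5\kappa/8>\varepsilon$, so $k^*(1)<K$. Tasks of the two types are kept with probabilities
$$\varphi_+=\min\Big\{1,\frac\varphi{1-\kappa}\Big\},\qquad\varphi_-=\frac{\varphi-a_1\varphi_+}{1-a_1}.$$
Both lie in $[0,1]$ and are nondecreasing functions of $\varphi$. Comparing them with an independent uniform variable therefore gives a monotone rule.

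*Comparison.* The scores and the survival indicator have the same joint law in both instances. For a dropped task, the observed answers also have the same conditional law. For an established task, the conditional probability of type $+$ given the scores is $a_0$ in the first instance and $a_1\varphi_+/\varphi$ in the second. These agree when $\varphi\le1-\kappa$, and otherwise differ by at most $\kappa a_0$. Given the type, the remaining data have the same law.

The Kullback–Leibler divergence between Bernoulli laws with means $a$ and $a_0$ is at most $(a-a_0)^2/(a_0(1-a_0))$. The divergence of the second data set from the first is therefore at most
$$J\,\mathbb P(\varphi>1-\kappa)\cdot4\kappa^2/\alpha .$$
A valid learner that resolves margin $\varepsilon$ returns $\widehat k(1)=K$ with probability at least $1/2$ in the first instance, and at most $1/4$ in the second. By Pinsker's inequality the divergence is at least $1/8$. ∎

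**Part 1.** Take uniform scores on $[0,1]$. The $\binom Nr$ sums of $r$ scores are almost surely distinct. Let $V$ be the rank from the top of the sum of the first $r$, divided by $\binom Nr$. Draw an independent $\pi_j\sim\nu$, and keep the task if $V\le\pi_j$. This rule is monotone, has survival probability $\pi_j$, and has profile $\varphi=\nu([V,1])$.

Put $\kappa=2\varepsilon$ and $u=\mathbb P(\varphi>1-\kappa)$. Lemma 2 gives $Ju\ge\alpha/(128\varepsilon^2)$, so $u>0$. Since $V$ is uniform on its values, $u$ is the largest of them with $\nu([u,1])>1-\kappa$. By Theorem 3(1), $b(u)\le\nu([0,u))<2\varepsilon$. Hence
$$b(u)+(Ju)^{-1/2}\le2\varepsilon+\varepsilon\sqrt{128/\alpha}\le13\varepsilon/\sqrt\alpha .$$

**Part 2.** Let $\mathcal A$ be the finite collection of upward closed sets of rank patterns with measure at least $\pi$. Give each task an independent uniform element of $\mathcal A$ as its survival set.

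If $\ell(\sigma)\ge\pi$, then $\{\sigma':\sigma'\not\preceq\sigma\}$ belongs to $\mathcal A$ and omits $\sigma$, so $\varphi(\sigma)\le1-1/|\mathcal A|$. For $\kappa=2\varepsilon\le1/|\mathcal A|$, it follows that $\mathbb P(\varphi>1-\kappa)\le v(\pi)$. Lemma 2 gives the result.

**Part 3.** Let $B=\min\{L-1,\lfloor\frac14\log_2r\rfloor\}$. The scores $V_i$ take values in $\{0,\dots,B\}$, with $\mathbb P(V_i\ge b)=2^{-b}$. A *look* is a pair of integers $(a,b)$ with $\sqrt r\le2^a\le r$ and $b\in[B]$. For large $N$, the number $D$ of looks is at least $cd$. Define
$$Z_{ab}=\frac{\#\{i\le2^a:V_i\ge b\}-2^{a-b}}{2^{(a-b)/2}},$$
and note that $2^{a-b}\ge r^{1/4}$.

Let $z$ solve $1-\Phi(\sqrt2z)=3\pi$, where $\Phi$ is the standard normal distribution function. Since $\pi\le1/8$, we have $z>0$ and $c\log(1/\pi)\le z^2\le\log(1/\pi)$. Each task draws a look uniformly at random and survives if $Z_{ab}\ge z$. This rule is monotone and uses only the first $r$ scores. Its profile $\varphi$ is the fraction of looks with $Z_{ab}\ge z$.

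*Survival probabilities.* The variance of $Z_{ab}$ lies in $[1/2,1]$. By the Berry–Esseen theorem,
$$\mathbb P(Z_{ab}\ge z)\ge3\pi-Cr^{-1/8}\ge2\pi$$
for large $N$, because $\pi\ge N^{-1/80}$. Then (1) gives $\mathbb P(\pi_j<\pi)\le\exp(-\lfloor N/r\rfloor\pi/4)\le e^{-\sqrt N}$.

*Passing most looks is rare.* Fix a set $\mathcal I$ of looks. The sum $\sum_{\mathcal I}Z_{ab}$ is a sum of independent centered variables, one for each $i\le r$. Each is bounded in absolute value by
$$\sum_{(a,b)}2^{(b-a)/2}\le12\,r^{-1/8}.$$
Moreover,
$$\operatorname{Cov}(Z_{ab},Z_{a'b'})\le2^{-|a-a'|/2-|b-b'|/2},$$
so the sum has variance at most $34|\mathcal I|$. For large $N$ we have $4r^{-1/8}z\le1$, and Bernstein's inequality gives
$$\mathbb P(Z_{ab}\ge z\text{ for all }(a,b)\in\mathcal I)\le\mathbb P\Big(\sum_{\mathcal I}Z_{ab}\ge|\mathcal I|z\Big)\le e^{-|\mathcal I|z^2/70}.$$

For $\kappa\le1/6$, at most $\exp\{D\kappa\log(e/\kappa)\}$ sets have $|\mathcal I|>(1-\kappa)D$, and each has $|\mathcal I|\ge D/2$. Since $z$ is bounded away from zero, we can fix a universal $\kappa\le1/6$ with $\kappa\log(e/\kappa)\le z^2/280$. Then
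$$\mathbb P(\varphi>1-\kappa)\le e^{-Dz^2/280}\le\pi^{cd}.$$
For $\varepsilon\le\kappa/2$, Lemma 2 gives $J\ge\alpha\pi^{-cd}/(32\kappa^2)\ge\alpha\pi^{-cd}$. ∎
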